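# Tampering with a Parliament, One Party at a Time: Short Proofs for Strategic Campaigns in Apportionment Elections

Claude

*Autonomous unpublished manuscript*

## Abstract

An apportionment method turns vote counts into seats, and a strategic campaign tries to alter the result by changing a limited number of votes. Bredereck et al. classified the complexity of such campaigns for divisor sequence methods, the largest-remainder method, and first-past-the-post. We work in their model, which has electoral thresholds, individually listed votes, lexicographic tie-breaking, and a separate set of parties in each district. Their central result is that all four single-district campaign problems are in P in the top-choice mode. We prove this for all these methods with one recurrence and no exchange arguments.

We also give short proofs of the rest of their classification, except for three hardness claims, which we show to be false unless P = NP or FPT = W[1]. In the top-choice mode, destructive multi-district winner bribery is in P for all these methods. Its constructive version under first-past-the-post is fixed-parameter tractable in the number of districts.

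## 1 Introduction

In a party-list election, the seats of a parliament are divided among the parties according to their votes. Parties below a legal threshold are often excluded, and the country may be split into districts whose results are added up. A campaign manager before the election and an auditor after it face the same question: how many votes must change for a given party to gain seats, to lose seats, to become the largest party, or to be overtaken?

The question is delicate because the parties interact. Taking votes from one party may push it below the threshold, which changes the shares of all others. Describing an optimal campaign therefore tends to need a new argument for each method and each goal. We show that no such description is needed. The parties interact only through two quantities, the total support above the threshold and the weakest bid that still wins a seat, and both can be guessed.

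**Related Work.** The computational study of bribery began with Faliszewski et al. [9]. The problems considered here are those of Bredereck et al. [6], whose article builds on two conference papers [5, 12].

Their single-district result [6, Theorems 1–5 and Propositions 1–4] is proved case by case. It uses two lemmas on where votes should be moved, two greedy algorithms, two table algorithms and their destructive adaptations, a third dynamic program for the winner problem, and two further arguments for the destructive winner problem.

We borrow several ideas.

- Describing apportionment by ranked priorities is classical [2, 13].
- Guessing the last value that wins a seat appears in the proof of [6, Theorem 5], which is the argument closest to ours.
- Barr et al. [3, 4] track the votes above the threshold in dynamic programs for coalition bribery, in a model with fractional seats.
- Combining districts by a knapsack table, and guessing the overtaking rival, are from [6, Proposition 5 and Theorem 11].
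- Our multi-district NP-hardness proof carries over the hardness reduction for graph balancing [7] (see also [1]).
- Our bin-packing and hitting-set reductions simplify constructions of [6].

**Our Contribution.** Our main contribution is one short proof of the whole single-district result of [6] for the top-choice mode (Theorem 1). We write all three kinds of method as "the highest bids win" and optimize directly over the final vote counts. The proof never decides who should give or receive votes, and it has no separate cases for thresholds, ties, or destructive goals. The price is a polynomial of higher degree, so the specialized algorithms of [6] remain preferable for experiments.

Three short reductions then give the hardness results.

- In the top-choice mode, constructive multi-district winner bribery is NP-complete for all three kinds of method, even with three votes and at most two seats per district (Theorem 3, which uses a threshold of two votes).
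- For divisor sequence methods and the largest-remainder method, this problem is W[1]-hard in the number of districts (Theorem 4).
- In the second-chance mode, all eight problems are NP-hard for every majority-consistent method (Theorem 5).

This covers every complexity result of [6] except its Theorems 7 and 9 and the parameterized part of its Theorem 10. Our Theorem 2 and Proposition 1 show that the first of these would imply P = NP, and that each of the other two would imply FPT = W[1].

## 2 Preliminaries

We write $[t]=\{1,\dots,t\}$ and $[t]_0=\{0,\dots,t\}$.

### 2.1 Useful Computational Problems

Our reductions start from three standard problems.

**Bounded-SAT.** Given a CNF formula in which each clause has at most three literals and each literal occurs at most twice, is it satisfiable? Tovey [14] proved NP-hardness for at most three literals per clause and at most three occurrences per variable. Repeatedly deleting clauses that contain a pure literal gives our form.

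**Unary-Bin-Packing.** Given positive integers $w_1,\dots,w_r,b,k$ in unary, do items of sizes $w_1,\dots,w_r$ fit into $k$ bins of capacity $b$? This is NP-hard, and W[1]-hard with respect to $k$ [10]. We may assume $k\ge2$ and, after adding items of size one, $\sum_i w_i=kb$.

**Hitting-Set.** Given subsets $S_1,\dots,S_h$ of a set $U$ and an integer $K\in[|U|]$, does some set of at most $K$ elements meet every $S_j$? This is NP-hard [11].

### 2.2 Apportionment Procedures

A district has parties $P_1,\dots,P_m$, a list of $n$ votes that rank them, a threshold $\tau$, and $\kappa\ge1$ seats. As in [6], the votes are listed individually, and $n>m$ and $n>\kappa$. Let $p_i$ be the number of votes that rank $P_i$ first.

In the *top-choice mode*, a party ranked first by $x$ votes has *support* $\sigma(x)=x$ if $x\ge\tau$, and $\sigma(x)=0$ otherwise. Let $N$ be the total support of all parties. We consider the following methods, all with ties broken in favor of the lower index.

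- A *divisor sequence method* is given by fixed numbers $1\le d_1<d_2<\cdots$. Each party has the quotients $\sigma(x)/d_j$ for $j\in[\kappa]$, and the $\kappa$ largest quotients win a seat each. As is needed to evaluate the method, quotients can be compared in polynomial time.
- The *largest-remainder method* (LRM) gives each party the integer part of its fair share $\kappa\sigma(x)/N$. The remaining seats go, one each, to the parties with the largest fractional parts.
- *First-past-the-post* (FPTP) gives all seats to the party with the largest support.

We call these the *standard methods*.

### 2.3 Strategic Campaigns and Apportionment Bribery Problems

A *campaign* replaces some votes by arbitrary other votes, and its *cost* is the number of votes replaced. Since no allocation is defined for $N=0$, a campaign must leave $N>0$.

Each problem below is given a district, a party $P^*$, and a budget $K$. The first two are also given a number $\ell$. The question is whether a campaign of cost at most $K$ achieves the goal.

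| Problem | Goal |
|---|---|
| AB (apportionment bribery) | $P^*$ gets at least $\ell$ seats |
| DAB (destructive AB) | $P^*$ gets at most $\ell$ seats |
| AWB (winner bribery) | $P^*$ gets more seats than every other party |
| DAWB (destructive AWB) | some party gets more seats than $P^*$ |

The multi-district versions are MAB, DMAB, MAWB, and DMAWB. They have $q$ districts, each with its own parties, votes, threshold, and seat count. A party may stand in several districts. Seats and costs are summed over the districts.

## 3 Classical Top-Choice Mode

### 3.1 Single-District Case

Only the final numbers of top choices matter. We therefore identify a campaign with a vector $(x_1,\dots,x_m)$ of nonnegative integers that sum to $n$. Its cost is
$$\sum_{i=1}^m\max(p_i-x_i,0),$$
since that many votes must leave their parties, and handing them to the parties that grow produces the vector.

We first give the standard methods a common form. For a vote count $x$, an index $j\in[\kappa]$, and a number $N>0$, let
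$$
v_N(x,j)=\begin{cases}
\sigma(x)/d_j & \text{for a divisor sequence method,}\\
\kappa\sigma(x)/N-(j-1) & \text{for LRM,}\\
\sigma(x) & \text{for FPTP.}
\end{cases}
$$
If $P_i$ has $x$ votes, its $j$-th *bid* is the triple $\beta_N(i,x,j)=(v_N(x,j),-i,-j)$. The first entry is the bid's *value*. Bids are compared lexicographically, so the $m\kappa$ bids in an election are strictly ordered.

**Lemma 1.** *Under a standard method with total support $N>0$, each party gets one seat for each of its bids among the $\kappa$ highest.*

*Proof.* For divisor sequence methods this is the definition. Under FPTP, the $\kappa$ highest bids are those of the winner.

Under LRM, a party with fair share $f_i$ has $\lfloor f_i\rfloor$ bids of value at least one. If $f_i$ is not an integer, it has one further positive bid, whose value is the fractional part of $f_i$. Its other bids are not positive. Since $\sum_i\lfloor f_i\rfloor\le\kappa\le\sum_i\lceil f_i\rceil$, the $\kappa$ highest bids are all those of value at least one, followed by the largest fractional parts. ∎

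**Lemma 2.** *Fix a standard method. Given a district and sets $A_1,\dots,A_m\subseteq[\kappa]_0$, one can compute in polynomial time the least cost of a campaign after which the number of seats of each $P_i$ lies in $A_i$. The cost is $\infty$ if there is no such campaign.*

*Proof.* Try every $N\in[n]$ and every *cutoff* $c$ among the $m(n+1)\kappa$ triples $\beta_N(i,x,j)$. For this guess, put
$$s_i(x)=\bigl|\{j\in[\kappa]:\beta_N(i,x,j)\ge c\}\bigr|,$$
and consider the vectors of nonnegative integers that satisfy
$$
\sum_{i=1}^m\bigl(x_i,\ \sigma(x_i),\ s_i(x_i)\bigr)=(n,N,\kappa). \tag{1}
$$

Such a vector is a campaign with total support $N$ in which exactly $\kappa$ bids reach $c$. These are the $\kappa$ highest bids, so $P_i$ gets exactly $s_i(x_i)$ seats by Lemma 1. Conversely, every campaign satisfies (1) when $N$ is its total support and $c$ is its $\kappa$-th highest bid.

It remains to minimize the cost subject to (1) and $s_i(x_i)\in A_i$, which we do one party at a time. For $z\in[n]_0\times[N]_0\times[\kappa]_0$, let $T_i(z)$ be the least cost of allowed choices $x_1,\dots,x_i$ whose summands in (1) add up to $z$. Then $T_0$ is $0$ at the origin and $\infty$ elsewhere, and
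$$
T_i(z)=\min_{x\in[n]_0:\ s_i(x)\in A_i}\Bigl(T_{i-1}\bigl(z-(x,\sigma(x),s_i(x))\bigr)+\max(p_i-x,0)\Bigr),
$$
where entries outside the table are $\infty$. The answer is the least value of $T_m(n,N,\kappa)$ over all guesses. There are $O(m\kappa n^2)$ guesses, and each takes $O(m\kappa n^3)$ operations. ∎

**Theorem 1.** *For every standard method, AB, DAB, AWB, and DAWB are in P in the top-choice mode.*

*Proof.* Apply Lemma 2 as follows, leaving unmentioned parties unrestricted.

- For AB, allow $P^*$ at least $\ell$ seats. For DAB, allow it at most $\ell$.
- For AWB, try each $a\in[\kappa]_0$. Allow $P^*$ exactly $a$ seats and every other party fewer.
- For DAWB, try each $a\in[\kappa]_0$ and each rival. Allow $P^*$ exactly $a$ seats and the rival more.

Accept if some computed cost is at most $K$. ∎

The proof is unchanged if $\max(p_i-x,0)$ is replaced by any given cost depending on $i$ and $x$. If one prefers to admit campaigns with $N=0$ and let them award no seats, one extra guess suffices: take all $s_i$ to be zero and use the target $(n,0,0)$.

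### 3.2 Multi-District Case

Three of the four multi-district goals reduce to a bound on a single sum over the districts.

**Theorem 2.** *For every standard method, MAB, DMAB, and DMAWB are in P in the top-choice mode.*

*Proof.* Let $\alpha_t(P)$ be the number of seats that $P$ gets in district $t$, which is zero if $P$ does not stand there. For DMAWB, try each rival $P$. The goal then reads $\sum_t g_t\ge G$, where $(g_t,G)$ is, respectively,
$$(\alpha_t(P^*),\ \ell),\qquad(-\alpha_t(P^*),\ -\ell),\qquad(\alpha_t(P)-\alpha_t(P^*),\ 1).$$

Let $C_t(g)$ be the least cost of achieving $g_t=g$. Lemma 2 computes it if we try all seat numbers for the at most two parties involved. The least cost of achieving $g_1+\dots+g_t=y$ satisfies
$$F_t(y)=\min_g\bigl(F_{t-1}(y-g)+C_t(g)\bigr),$$
where $F_0(0)=0$ and $F_0$ is $\infty$ elsewhere. Both $|y|$ and $|g|$ are bounded by the total number of seats, so the table has polynomial size. Accept if $F_q(y)\le K$ for some $y\ge G$. ∎

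**Remark 1.** Theorems 7 and 9 of [6] state that DMAWB is NP-hard and W[1]-hard for divisor sequence methods and LRM. In both reductions, a challenger has to gain $k$ seats. Unlike in the constructive problem, nothing forces all edge parties or element parties to lose a seat, so no vertex cover or packing is needed. For example, the cube graph has no vertex cover of size three. Yet in the instance built from it with $k=3$, the challenger succeeds by buying one seat in each of any three vertex districts.

The remaining problem, MAWB, constrains all rivals at once, and it is hard. To give a party a *safe seat*, we add a district with one seat, three votes, and threshold zero, in which only that party stands. Single-party districts are also used in [6].

**Theorem 3.** *For every standard method, MAWB is NP-complete in the top-choice mode. This holds even if each district has three votes, at most two parties, at most two seats, and threshold at most two, and whether or not campaigns are limited to one changed vote per district.*

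*Proof.* Membership in NP is clear. A *duel* is a district with two parties, three votes split two to one, and threshold two. After any campaign, exactly one of the two parties reaches the threshold, and it takes all seats. Either party can be made the winner by changing at most one vote.

Given a Bounded-SAT formula, create a party for each literal, a party for each clause, and $P^*$.

- For each variable $x$, hold a two-seat duel between $x$ and $\neg x$.
- For each clause $C$, hold a one-seat duel between $C$ and each of its literals, and give $C$ another $3-|C|$ safe seats.
- Give $P^*$ three safe seats.

The budget is the number of districts, so the winners of all duels can be chosen freely. The goal is met exactly if every party other than $P^*$ gets at most two seats.

Given a satisfying assignment, award each variable's duel to its false literal. For each clause, award one duel to a true literal and the others to the clause. False literals and clauses get two seats each. A true literal gets at most two, because it occurs at most twice.

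Conversely, suppose the goal is met. Declare a literal false if it wins its variable's duel. Such a literal can win no other duel. No clause wins all its duels, since it would then have three seats. Hence every clause loses a duel to one of its literals, and that literal is true. ∎

For the parameterized result we keep the encoding of item sizes from [6, Theorem 8]. We add a blocker and use more dummy parties than the budget can affect. This makes the four-part analysis of the gadget in [6] unnecessary.

**Theorem 4.** *For every divisor sequence method and for LRM, MAWB in the top-choice mode is W[1]-hard with respect to the number of districts, even if all thresholds are zero.*

*Proof.* Take a Unary-Bin-Packing instance and let the budget be $K=kb$. Fix an integer $\gamma\ge3$ with $(\gamma+2)/d_2<\gamma/d_1$, or $\gamma=3$ for LRM, and put $M=\gamma K$.

Create $k$ *bin districts* with $r$ seats each and threshold zero. In each of them,

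- $P^*$ has $M-b$ votes,
- the item party $Q_i$ has $M+w_i$ votes, for each $i\in[r]$, and
- $r+K$ dummy parties, which stand nowhere else, have $M$ votes each.

A blocker party gets $k-1$ safe seats. Ties favor $P^*$, then the dummies, then the rest. The instance has polynomial size and $2k-1$ districts.

Consider a bin district after a campaign within the budget. At least $r$ dummies still have $M$ or more votes, and no party has more than $M+2K$. The first bids of these dummies beat every bid with $j\ge2$. For divisor sequence methods, this holds by the choice of $\gamma$. For LRM, it holds because $N\ge rM>2rK$ gives $r(M+2K)/N-1<rM/N$. So the $r$ parties with the most votes get one seat each, and all of them have at least $M$ votes.

Given a packing, every bin is exactly full. For each item $i$ in bin $t$, move $w_i$ votes from $Q_i$ to $P^*$ in district $t$. The total cost is $K$. In district $t$, party $P^*$ now has $M$ votes and fewer than $r$ parties have more, so $P^*$ gets a seat. The items of bin $t$ lose the tie to the dummies and get none. Thus $P^*$ has $k$ seats in total, and every other party has at most $k-1$.

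Conversely, to beat the blocker, $P^*$ needs a seat in every bin district, and hence $b$ new votes in each. This exhausts the budget. So exactly $b$ votes change in each bin district, and all go to $P^*$. Only item parties can then exceed $M$ votes, and those that do get a seat. Each $Q_i$ must miss a seat in some bin district $t$, so it lost at least $w_i$ votes there. Put item $i$ into such a bin $t$. No bin receives a load above $b$. ∎

Theorem 10 of [6] makes the same parameterized claim for FPTP. Its reduction creates one district per item, however, so it bounds the number of parties and not the number of districts. The two parameters behave differently.

**Proposition 1.** *In the top-choice mode, MAWB under FPTP is fixed-parameter tractable with respect to the number $q$ of districts, and W[1]-hard with respect to the number of parties.*

*Proof.* Lemma 2 gives the least cost of making a given party win a given district. Try the at most $q^q$ ways to partition the districts into groups and mark one group for $P^*$. Keep those in which the marked group has more seats than each other group. For each of these, assign the other groups to distinct other parties by a minimum-cost bipartite matching [8]. Accept if some total cost, including that of the marked group, is at most $K$.

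For hardness, take a Unary-Bin-Packing instance. For each item $i$, create a district with $w_i$ seats, $w_i+k$ arbitrary votes, and threshold zero. The same $k$ bin parties stand in all these districts. Give $P^*$ exactly $b+1$ safe seats, and allow all votes to be changed. Then $P^*$ can win exactly if the items can be packed, and there are $k+1$ parties. ∎

## 4 Second-Chance Mode

In the *second-chance mode* of [6], a party *qualifies* if at least $\tau$ votes rank it first. Each vote then supports its highest-ranked qualifying party.

A method is *majority-consistent* if a party of maximum support never gets fewer seats than a party with less support. All standard methods have this property. We use only the consequence that a party with strictly the largest support wins a one-seat election.

As in [6], our reduction leaves each element of a Hitting-Set instance one vote short of qualifying. We make each set weigh more than the whole budget can offset, which removes the need to compare mixed bribery strategies or to break ties.

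**Theorem 5.** *For every majority-consistent method, AB, DAB, AWB, DAWB, and their multi-district versions are NP-hard in the second-chance mode. They are NP-complete if the method is computable in polynomial time.*

*Proof.* Membership in NP is clear, and it suffices to prove hardness for one district. Given a Hitting-Set instance, put
$$L=2K+1,\qquad \tau=hL+K+1,\qquad W=2\tau+(|U|-K)(\tau-1).$$
There is one seat, and the budget is $K$. The parties are $A$, $B$, $D$, and the elements of $U$. The votes are as follows, with unspecified orders arbitrary.

| Number of votes | Ranking |
|---|---|
| $W$ | $A\succ\cdots$ |
| $2\tau$ | $B\succ\cdots$ |
| $\tau-1$ for each $u\in U$ | $u\succ B\succ\cdots$ |
| $L$ for each $j\in[h]$ | $D\succ S_j\succ B\succ\cdots$ |

After at most $K$ changes, $A$ and $B$ qualify, $D$ does not, and at most $K$ elements of $U$ qualify. Each element has support at most $\tau-1+hL+K<W$.

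Suppose there is a hitting set, which we may take to have size exactly $K$. For each of its elements, change one vote of the second row to rank that element first. Then $A$ has support $W$ and $B$ has support $W-K$. So $A$ wins the seat.

Suppose there is no hitting set of size at most $K$. After any campaign within the budget, the qualifying elements miss some $S_j$. Among the qualifying parties, $B$ is therefore ranked highest by at least $W+L$ of the original votes, and $A$ by exactly $W$. After the changes, $B$ has support at least $W+L-K>W+K$, while $A$ has at most $W+K$. So $B$ wins the seat.

For the constructive problems take $P^*=A$, with $\ell=1$ for AB. For the destructive problems take $P^*=B$, with $\ell=0$ for DAB. ∎

## 5 Conclusion and Future Work

Once the total support and the cutoff are fixed, a party's seats depend only on its own votes. This observation underlies all polynomial-time entries in the table below.

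| Problem | Top-choice: divisor sequence methods, LRM | Top-choice: FPTP | Second-chance: majority-consistent methods |
|---|---|---|---|
| AB, DAB, AWB, DAWB | P (Thm 1) | P (Thm 1) | NP-hard (Thm 5) |
| MAB, DMAB | P (Thm 2) | P (Thm 2) | NP-hard (Thm 5) |
| DMAWB | P† (Thm 2) | P (Thm 2) | NP-hard (Thm 5) |
| MAWB | NP-complete (Thm 3) | NP-complete (Thm 3) | NP-hard (Thm 5) |
| MAWB, parameter $q$ | W[1]-hard (Thm 4) | FPT† (Prop 1) | NP-hard for $q=1$ (Thm 5) |

*Table 1: Overview of the results. A dagger marks an entry that corrects [6].*

Lemma 2 relies on the votes being listed individually. It would be useful to have an equally uniform algorithm for vote counts given in binary. We also leave open the question from [6] of the complexity of MAWB with respect to the number of parties for divisor sequence methods and LRM.
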